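# Minimax estimation of a single coefficient in expectile and quantile varying-coefficient models with functional response

Claude

*Autonomous unpublished manuscript*

**Abstract:** In function-on-scalar regression, the coefficient of interest is often a treatment effect that is smoother than the baseline curve. For mean regression in a randomized trial, the baseline does not affect the rate at which this effect can be estimated. We show that this fails for expectiles and quantiles. Suppose that $n$ curves are each observed at $m$ random points of $[0,1]^d$, the target has Hölder smoothness $r$, the other coefficients have smoothness $s\le r$, and the slope of the expected score is Hölder of order $\alpha\in[0,1]$. For bounded, nondegenerate designs and $s>\alpha d/2$, we construct an estimator with squared risk of order
$$n^{-1}+(nm)^{-2r/(2r+d)}+(nm)^{-2(1+\alpha)s/(2s+d)}.$$
For every quantile, and every expectile other than the mean, we prove a lower bound that matches this up to an arbitrarily small change in the last exponent. The last term is present even for a constant effect, a randomized binary treatment and uniform sampling. In this range of $s$, we obtain a necessary and sufficient condition for the oracle property, a new sparse-to-dense phase transition, and the threshold $\alpha s\ge d/2$ for root-$n$ estimation in partially linear quantile and expectile regression.

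*Key words and phrases:* expectile, functional regression, minimax rate, moment matching, partially linear model, phase transition, quantile treatment effect.

## 1. Introduction

Clinical trials and imaging studies often record a curve or a surface for each subject. A standard description of such data is the varying-coefficient model
$$y_i(t)=x_i(t)^T\boldsymbol\beta(t)+\varepsilon_i(t),\qquad t\in\mathcal T=[0,1]^d,\quad i=1,\dots,n.\tag{1.1}$$
Function-on-scalar regression is the case in which $x_i\in\mathbb R^p$ does not depend on $t$. In asymmetric regression, the error has conditional $\tau$-expectile zero (Newey and Powell (1987)) or conditional $\tau$-quantile zero (Koenker and Bassett (1978)). Each curve is seen at $m$ points, and we write $N=nm$.

When all coefficients have smoothness $s$, the optimal rate does not depend on the loss. For $d=1$ and random sampling points, Cai and Yuan (2011) obtained $n^{-1}+N^{-2s/(2s+1)}$ for the mean. Zhang et al. (2022) treated quantile regression, and Liu et al. (preprint) treated expectile regression in a reproducing kernel Hilbert space (RKHS). Kalogridis, Nagy and Cavazzutti (2026) study robust location on multidimensional domains.

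These results concern the whole vector $\boldsymbol\beta$. The application of Liu et al., however, concerns one coefficient: the effect of a chemotherapy on quality of life. The baseline may follow the treatment cycles while the effect varies slowly. One would like to estimate the effect as well as if the baseline were known. For mean regression this *oracle property* goes back to Fan and Zhang (1999). In a randomized trial it needs no smoothness of the baseline, because the baseline cancels from a contrast between the arms.

For quantiles, sufficient conditions appear in work on partially linear models (He and Shi (1996), Lee (2003), Wang, Zhu and Zhou (2009)) and on conditional treatment effects (Kallus and Oprescu (2023)). Minimax theory has been developed for mean effects (Robins et al. (2009), Kennedy et al. (2024), Hou and Li (2026)). We know of no corresponding theory for asymmetric losses.

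In this paper we determine the minimax exponent for one coefficient. It involves
$$\gamma_0=\frac{(1+\alpha)s}{2s+d},$$
where $\alpha\in[0,1]$ is the Hölder order of the error distribution function for expectiles, and of the error density for quantiles. Except in the case of the mean, a constant effect of size $N^{-\gamma}$ with $\gamma>\gamma_0$ cannot be detected uniformly over the model. When $s>\alpha d/2$, which includes the whole RKHS range $s>d/2$, our estimator adds only $O(N^{-\gamma_0})$ to the oracle error. If the errors are only assumed to have finite variance, as in Liu et al., then $\alpha=0$. In that case *a constant expectile effect has the same minimax exponent as the entire baseline curve*.

The main difficulty is the lower bound. We use priors with matching moments, following Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). The usual priors consist of independent bumps, and these do not work here: between the bumps the baseline is known, so a constant effect is visible. One could let the design density vanish in the troublesome regions, as Kennedy et al. (2024) do, but the random design of functional data analysis is uniform. We instead construct overlapping, finitely dependent random baselines whose value at a point encodes the nearby latent variables, and we match the joint moments of whole random fields.

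For the upper bound we combine a one-step correction with a multiscale estimate of its weights. The use of independent subsamples and a fine approximation space comes from Robins et al. (2008) and Newey and Robins (2018). The resulting root-$n$ threshold has the same form as the one found for general smooth functionals in white noise by Ibragimov, Nemirovskii and Khas'minskii (1987).

Section 2 constructs the estimator and states the rates. Section 3 derives their consequences, and Section 4 concludes. The proofs are in the Supplementary Material below.

## 2. Methodology

### 2.1 Pilot estimator

The pairs $(x_i(\cdot),y_i(\cdot))$ are independent copies of a jointly measurable process. The points $T_{ij}$, $j\le m$, are independent with an unknown density $\pi$, and are independent of the processes. We observe $(T_{ij},x_i(T_{ij}),y_i(T_{ij}))$. The target is $\theta=\beta_p$. The score is
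$$\psi(u)=|\tau-\mathrm I(u<0)|\,u\ \ \text{(expectile)}\qquad\text{or}\qquad\psi(u)=\tau-\mathrm I(u<0)\ \ \text{(quantile)},$$
and the loss is $\rho(u)=\int_0^u\psi$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(\mathcal T)$.

Let $h=1/\lceil N^{1/(2s+d)}\rceil$ and $h_l=2^{-l}h$. Let $V_l$ be the space of $\mathbb R^p$-valued piecewise polynomials of degree less than $s$ on the partition into cubes of side $h_l$. Denote the orthogonal projection onto $V_l$ by $\Pi_l$, and put $\Delta_0=\Pi_0$ and $\Delta_l=\Pi_l-\Pi_{l-1}$. Cubes of side $h$ are called *coarse*.

Split the subjects into three nearly equal parts. Divide the first part into a sufficiently large, fixed, odd number of nearly equal groups. For each group and each coarse cube $Q$, minimize the sum of $\rho\{y-x^Tb(t)\}$ over the observations in $Q$, among polynomials $b$ of degree less than $s$. Express the minimizers in a basis that is orthonormal for the uniform distribution on $Q$. Take the median of each coefficient over the groups and truncate it to $[-B,B]$, where $B$ is the constant of Section 2.3. This defines the pilot $\tilde{\boldsymbol\beta}\in V_0$ and the residual $\hat\varepsilon=y-x^T\tilde{\boldsymbol\beta}(t)$.

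### 2.2 Multiscale correction

Let $H=1/\lceil N^{1/(2r+d)}\rceil$. Let $K_t(\cdot)$ be the kernel of the projection onto scalar piecewise polynomials of degree less than $r$ on cubes of side $H$. We use $r=\infty$ to mean that $\theta$ is constant. In that case $H=1$, $K_t\equiv1$ and $2r/(2r+d)=1$.

When $s>\alpha d/2$, we can fix $\eta>0$ such that
$$3\eta<s/(2s+d),\qquad(1-2\eta)s/d>\gamma_0+\eta.\tag{2.1}$$
Let $L$ be the largest integer with $Nh_L^d\ge N^{2\eta}$, and set
$$\lambda_l=\frac{N^\eta}{Nh_l^d},\qquad D_l(u)=\frac{\psi(u+\lambda_l)-\psi(u-\lambda_l)}{2\lambda_l},\qquad0\le l\le L.$$
Finer scales in $t$ are thus paired with wider windows in the response.

Divide the second part of the sample into $J=\lceil\log^2N\rceil$ nearly equal folds. Let $\mathbb P_j$ denote the average over all observations in fold $j$, and $\mathbb P_{J+1}$ the average over the third part. Define linear operators on $V_L$ by
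$$\langle\hat{\mathcal A}_jv,f\rangle=\sum_{l=0}^L\mathbb P_j\big\{(x^Tv)(x^T\Delta_lf)D_l(\hat\varepsilon)\big\}.$$

**Definition 1.** *(Multiscale one-step estimator) Let $k_t=\Pi_L(K_t\mathbf e_p)$, where $\mathbf e_p$ is the last unit vector, and let $\zeta=B^{-4}$. Starting from $v_0=0$, compute*
$$v_j=v_{j-1}+\zeta(k_t-\hat{\mathcal A}_jv_{j-1}),\qquad j=1,\dots,J.$$
*Then $\hat\theta(t)$ is the truncation to $[-B,B]$ of*
$$\langle K_t,\tilde\beta_p\rangle+\mathbb P_{J+1}\{(x^Tv_J)\psi(\hat\varepsilon)\}.$$
*If $\alpha=0$ or $n\le h^{-2s}$, we take $\hat\theta=\tilde\beta_p$ instead. For $n$ below a fixed constant we take $\hat\theta=0$.*

### 2.3 Optimal rate of convergence

Fix $B>1$, $0\le\alpha\le1$, $0<s<\infty$ and $s\le r\le\infty$. Let $\mathcal P$ be the class of models (1.1) that satisfy the following conditions for all $t$ and $x$.

(A1) $B^{-1}\le\pi(t)\le B$, $|x(t)|\le B$, and the eigenvalues of $E\{x(t)x(t)^T\}$ are at least $B^{-1}$.

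(A2) $E[\psi\{\varepsilon(t)\}\mid x(t)]=0$ and $E\psi\{\varepsilon(t)\}^2\le B$.

(A3) $E[\psi\{\varepsilon(t)-u\}\mid x(t)=x]=-\int_0^uw_{t,x}$, where $0\le w_{t,x}\le B$, $w_{t,x}\ge B^{-1}$ on $[-B^{-1},B^{-1}]$, and $|w_{t,x}(u)-w_{t,x}(u')|\le B|u-u'|^\alpha$.

(A4) Every $\beta_k$ has Hölder norm $\|\beta_k\|_{C^s}\le B$. Moreover $\|\theta\|_{C^r}\le B$, or $\theta$ is constant if $r=\infty$.

Here $C^s$ consists of functions with $\lceil s\rceil-1$ bounded derivatives, the last of which are Hölder of the remaining order.

For quantiles, $w_{t,x}$ is the conditional error density. For expectiles, $w_{t,x}=\tau-(2\tau-1)F_{t,x}$, where $F_{t,x}$ is the conditional error distribution function. Condition (A3) is then automatic when $\alpha=0$ and $B$ is large. Dependence within a curve is unrestricted. No smoothness in $t$ is required of $\pi$ or of the laws of $x(t)$ and $\varepsilon(t)$.

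Let $\mathcal P_0\subset\mathcal P$ be the *randomized trial submodel*. In it, $\pi\equiv1$ and $x=(1,x_2,\dots,x_p)^T$ is constant in $t$, with $x_2,\dots,x_p$ independent Bernoulli$(1/2)$ variables.

**Theorem 1.** *Let $\psi$ be a quantile score, or an expectile score with $\tau\ne1/2$. Let $p\ge2$, let $B$ exceed a constant depending on $\tau$ and $p$, and fix any $\gamma>\gamma_0$.*

*(i) For testing $\theta\equiv0$ against $\theta\equiv N^{-\gamma}$ within $\mathcal P_0$, the infimum over all tests of the sum of the two maximal error probabilities tends to one as $N\to\infty$.*

*(ii) There is $c>0$ such that, for all $n$ and $m$,*
$$\inf_{\check\theta}\sup_{\mathcal P_0}E\|\check\theta-\theta\|^2\ge c\big\{n^{-1}+N^{-2r/(2r+d)}+N^{-2\gamma}\big\}.$$

**Theorem 2.** *Let $\psi$ be either score, and let $s>\alpha d/2$. There is $C<\infty$ such that, for all $n$ and $m$, the estimator of Definition 1 satisfies*
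$$\sup_{\mathcal P}\sup_tE\{\hat\theta(t)-\theta(t)\}^2\le C\big\{n^{-1}+N^{-2r/(2r+d)}+N^{-2\gamma_0}\big\}.$$

The two theorems give the same exponent for $\mathcal P_0$ and $\mathcal P$. For $s>\alpha d/2$, therefore, randomization and knowledge of the design bring no polynomial gain. The mean behaves differently. For mean regression in $\mathcal P_0$ we have $E\{(4x_p-2)y(t)\}=\theta(t)$, and smoothing this contrast attains the first two terms for any bounded baseline.

The baselines in the proof of Theorem 1 are infinitely differentiable and also lie in a ball of the Sobolev space $\mathcal W_2^s$. Part (i) thus applies to the RKHS setting of Liu et al.

For comparison, we record an elementary bound for the fixed design.

**Theorem 3.** *Suppose that all subjects are observed on the same regular grid of $m$ points, and that (A1)–(A4) hold without the condition on $\pi$. Then some estimator has squared risk at most $C(n^{-1}+m^{-2r/d})$. The second term is absent if $r=\infty$.*

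## 3. Oracle property and phase transition

In this section, $\psi$, $p$ and $B$ are as in Theorem 1. The corollaries follow by comparing exponents in Theorems 1 and 2. The thresholds are exact because $\gamma$ may be arbitrarily close to $\gamma_0$.

**Corollary 1.** *Let $s>\alpha d/2$. The minimax risk over $\mathcal P$ or $\mathcal P_0$ is $O(n^{-1}+N^{-2r/(2r+d)})$, uniformly in $n$ and $m$, if and only if*
$$\frac{(1+\alpha)s}{2s+d}\ge\frac r{2r+d}.\tag{3.1}$$
*If $m\asymp n^a$ with $a\ge0$, the minimax risk is $O(n^{-1})$ if and only if*
$$a\ge\max\Big\{\frac d{2r},\ \frac{d-2\alpha s}{2(1+\alpha)s}\Big\}.$$

For expectile regression with $s>d/2$, a bounded error density gives $\alpha=1$ and hence the oracle property. With finite variance alone, the property fails whenever $r>s$. For quantile regression, a density that is bounded, and bounded below near zero, gives only $\alpha=0$. Under such density bounds and a variance bound, a smoother coefficient can be estimated at its own rate by expectile regression, but not by quantile regression.

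Corollary 1 also changes the comparison of designs. For the mean, the random design is never worse in rate than the fixed design (Cai and Yuan (2011)). When (3.1) fails and $m\asymp n^{d/(2r)}$, the fixed design attains $n^{-1}$ by Theorem 3, while every estimator under the random design is polynomially slower.

For $m=1$, the data are independent triples $(T,X,Y)$, and $X$ may depend on $T$. With a binary $X$, Theorems 1 and 2 give the minimax exponent for conditional quantile and expectile treatment effects when $s>\alpha d/2$. With a constant effect, they give the following.

**Corollary 2.** *Consider the partially linear model $Y=\beta_1(T)+X\theta+\varepsilon$ under (A1)–(A4), with $(\alpha,s)\ne(1,d/2)$. The minimax mean squared error for $\theta$ is $O(n^{-1})$ if and only if $\alpha s\ge d/2$.*

For quantile regression with a Lipschitz density, the familiar requirement that the nuisance function be estimable at rate $n^{-1/4}$ is therefore necessary, even in a randomized experiment.

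## 4. Conclusion

Under an asymmetric loss, the error in the baseline passes to the treatment effect with the power $1+\alpha$, and no estimator improves this power uniformly over the model.

Several questions remain. Our bounds identify the exponent of the third term but leave a possible subpolynomial factor. The upper bound is for Hölder balls with known parameters and does not cover $s\le\alpha d/2$. The least favourable error laws depend on the treatment, on $t$ and on $N$, so faster rates may be possible when the errors are identically distributed.

## Supplementary Material

Constants $c$ and $C$ do not depend on $n$, $m$ or the member of $\mathcal P$. Symbols introduced in Section S1 are local to that section.

### S1. Proof of Theorem 1

#### S1.1 Matching the moments of two random fields

Distances on $\mathbb Z^d$ are taken in the maximum norm. Put $q=2^d$ and $\operatorname{col}(v)=\sum_{k=1}^d2^{k-1}(v_k\bmod2)$. The vertices of any unit lattice cube carry all the colours $0,\dots,q-1$.

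A *profile* is a 1-Lipschitz map $F:\mathbb Z^d\to\{0,\dots,M\}$. Its *label* $I_F(v)$ is the least integer that is at least $F(v)$ and is congruent to $\operatorname{col}(v)$ modulo $q$. A *table* $z$ assigns a vector $z(v,i)=(z_0,z_1,z_2)(v,i)\in\mathbb R^3$ to each site $v$ and each integer $0\le i\le M+2q$. Write $Z_F^z(v)=z(v,I_F(v))$. A random profile is *$D$-dependent* if its restrictions to any two sets at distance greater than $D$ are independent.

**Lemma S1.** *For every integer $\nu\ge1$ there are $M,D,C,\delta_0>0$ and a table $z$, with $z_0(v,i)\in[i,i+1/2]$ and $z_1,z_2\in[0,1]$, that have the following property. If a table $z'$ satisfies $\sup|z'-z|\le\delta\le\delta_0$, then there are $D$-dependent random profiles $F$ and $F'$ such that*
$$|E\mu(Z_F^z)-E\mu(Z_{F'}^{z'})|\le C\delta^\nu$$
*for every monomial $\mu$ of degree at most $\nu$ in the variables $Z_k(v)$, $k=0,1,2$, $v\in\mathbb Z^d$.*

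*Proof.* Put $L_0=\{3\nu(2q+1)^d+1\}^\nu$ and $M=4qL_0+q$. Let $D_0=0$, $D_j=\nu D_{j-1}+2\nu M$ and $D=D_\nu$. Fix an even integer $P>D$. Choose $z$ in the stated ranges, $P$-periodic in each coordinate of $v$, so that the entries in one period are algebraically independent over $\mathbb Q$.

Below, monomials have degree between $1$ and $\nu$. The *sites* of a monomial are the points $v$ that occur in it, and its diameter is that of its set of sites. Write $\mu[F]=\mu(Z_F^z-Z_0^z)$, where $0$ is the zero profile. This vanishes unless all sites of $\mu$ lie in the support of $F$.

*Step 1: isolating one monomial.* Suppose that $\operatorname{diam}\mu+2\nu M<P$. We claim that there are real weights $W_F^\mu$, carried by nonzero profiles supported within distance $\nu M$ of the sites of $\mu$, such that
$$\sum_FW_F^\mu\,\mu'[F]=\mathrm I(\mu'=\mu)\quad\text{for every monomial }\mu'.\tag{S1}$$

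Call a set *separated* if its pairwise distances exceed $q$. The *rank* of a monomial is the largest size of a separated subset of its sites. Let $S$ be such a largest subset for $\mu$, and let $S^+$ be its closed $q$-neighbourhood. All sites of $\mu$ lie in $S^+$. For $1\le\ell\le L_0$, define
$$F_\ell(u)=\max_{v\in S}\big\{4q\ell+\operatorname{col}(v)-(|u-v|-1)_+\big\}_+.$$
By separation, $F_\ell$ equals $4q\ell+\operatorname{col}(v)$ at each $v\in S$ and at all neighbours of $v$. Hence $F_\ell+\mathrm I_A$ is a profile for every $A\subseteq S$, and its labels are $I_{F_\ell}+q\,\mathrm I_A$. It is supported within distance $M$ of $S$. On $S^+$ its labels lie in $(4q\ell-q,4q\ell+2q)$. These ranges are disjoint for different $\ell$, and they contain no label of the zero profile.

Consider
$$\sigma_\ell(\mu')=\sum_{A\subseteq S}(-1)^{|S\setminus A|}\mu'[F_\ell+\mathrm I_A].$$
This is zero unless the sites of $\mu'$ include $S$. Let $\mathcal M$ be the set of monomials whose sites include $S$ and lie in $S^+$. It contains $\mu$ and has at most $L_0$ elements. Factor $\mu'\in\mathcal M$ by sites as $\prod_v\mu'_v$. Then $\sigma_\ell(\mu')$ is the polynomial
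$$\prod_{v\in S}\{\mu'_v(X_v^+)-\mu'_v(X_v)\}\prod_{v\in S^+\setminus S}\mu'_v(X_v),$$
evaluated at $X_v=Z^z_{F_\ell}(v)-Z^z_0(v)$ and $X_v^+=Z^z_{F_\ell+\mathrm I_S}(v)-Z^z_0(v)$.

These polynomials are linearly independent, because setting $X_v=0$ for $v\in S$ recovers $\mu'$. The determinant of their values at $|\mathcal M|$ indeterminate points is therefore a nonzero polynomial with integer coefficients. The coordinates of the evaluation points for $\ell=1,\dots,|\mathcal M|$ are algebraically independent, since $\operatorname{diam}S^+<P$. So this determinant does not vanish there, and some linear combination of the $\sigma_\ell$ equals $\mathrm I(\mu'=\mu)$ on $\mathcal M$.

Any other monomial on which this combination is nonzero has sites that include $S$ and a point outside $S^+$. Its rank is thus larger than that of $\mu$. All its sites lie within distance $M$ of $S$, so there are finitely many such monomials. Cancel each of them by the same construction, and repeat. Ranks cannot exceed $\nu$, so the procedure stops after at most $\nu$ rounds. Each round enlarges the neighbourhood by at most $M$, so all diameters stay below $P$. This proves (S1).

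Up to translation by $P\mathbb Z^d$ there are finitely many such $\mu$. The weights can therefore be chosen uniformly bounded.

*Step 2: successive correction.* To every nonzero profile $F$ whose support has diameter at most $D$, assign a probability $\omega_F$. Select profiles independently with these probabilities, and let $F_\omega$ be the pointwise maximum of the selected profiles and $0$. This is a $D$-dependent random profile.

Let $\operatorname{cum}_\mu(\omega,z)$ be the joint cumulant of the factors of $\mu(Z_{F_\omega}^z)$. It is a polynomial in boundedly many probabilities and table entries, with bounded degree and coefficients. Every cumulant of a Bernoulli$(u)$ variable is $u+O(u^2)$. Hence the derivative of $\operatorname{cum}_\mu(\omega,z)$ in $\omega_F$ at $\omega=0$ is $\mu[F]$. It follows that, when $\sup_F\omega_F=O(\delta)$,
$$\frac{\partial\operatorname{cum}_\mu(\omega,z)}{\partial\omega_F}=\mu[F]+O(\delta),\qquad\frac{\partial\operatorname{cum}_\mu(\omega,z')}{\partial\omega_F}=\mu[F]+O(\delta).\tag{S2}$$
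Both derivatives and $\mu[F]$ vanish for all but boundedly many $F$.

We show by induction on $j\le\nu$ that there are $\omega,\omega'=O(\delta)$, carried by profiles with support diameter at most $D_{j-1}$, such that
$$d_\mu:=\operatorname{cum}_\mu(\omega',z')-\operatorname{cum}_\mu(\omega,z)=O(\delta^j)\quad\text{uniformly in }\mu.$$
For $j=1$, take $\omega=\omega'=0$.

Assume the statement for $j$. If $\operatorname{diam}\mu>\nu D_{j-1}$, the sites of $\mu$ split into two sets at distance greater than $D_{j-1}$, and both cumulants vanish. Put $W=\sum_\mu d_\mu W^\mu$, the sum being over the remaining monomials. Each profile occurs in boundedly many terms. Thus $W=O(\delta^j)$, and $W$ is carried by profiles with support diameter at most $D_j$.

Add the positive part of $W$ to $\omega$ and its negative part to $\omega'$. For small $\delta_0$ the results are still probabilities. By (S2) and (S1), the new discrepancy is
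$$d_\mu-\sum_FW_F\,\mu[F]+O(\delta^{j+1})=O(\delta^{j+1}).$$
This completes the induction. Moments are fixed polynomials in the cumulants, which are bounded, so the lemma follows. ∎

#### S1.2 Reading the labels from the baseline

Choose nonnegative $C^\infty$ functions $\phi$ and $\chi$ on $\mathbb R^d$ such that the integer translates of each sum to one. Take $\phi$ positive exactly on $(-1,1)^d$, and $\chi$ supported in a compact subset of $(-1,1)^d$. With $z$ from Lemma S1, set
$$a_F(u)=\sum_v\phi(u-v)\,z_0(v,I_F(v)).$$
This function and each of its derivatives are bounded uniformly in $F$.

**Lemma S2.** *There are $c'>0$, $R\ge1$ and a $C^\infty$ function $\Gamma(u,y)$, bounded together with each of its derivatives and vanishing for $|y|\ge R$, with the following property. For every profile $F$, every $u$, and every $y$ with $|y-a_F(u)|\le c'$, we have $|y|\le R$ and*
$$\Gamma(u,y)=\sum_v\chi(u-v)\{z_1(v,I_F(v))+z_2(v,I_F(v))\,y\}.$$

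*Proof.* Write $I_j$ and $a_j$ for the labels and the function obtained from the constant map $j$. On the vertices of a unit cube, $F$ takes values in some set $\{k,k+1\}$. Its labels lie in $[k,k+q]$ and have distinct residues, so they are $q$ consecutive integers. Thus $I_F=I_j$ on these vertices for some $j$, and $a_F=a_j$ on the cube.

The sequence $a_j(u)$ is nondecreasing in $j$. It increases by at least $\phi(u-v)$ whenever $I_j(v)$ changes. Choose $c'$ so that $\phi\ge4c'$ on the support of $\chi$. If $\chi(u-v)>0$, then the intervals
$$[a_{(i-q+1)_+}(u),\ a_i(u)],\qquad i\equiv\operatorname{col}(v)\ (\mathrm{mod}\ q),\quad0\le i<M+q,$$
are at least $4c'$ apart, and $a_F(u)$ lies in the one with $i=I_F(v)$.

Let $\vartheta$ be smooth, equal to one on $[-c',\infty)$ and to zero on $(-\infty,-2c']$. Summing over the same indices $i$, define
$$\Gamma(u,y)=\sum_v\chi(u-v)\sum_i\vartheta\{y-a_{(i-q+1)_+}(u)\}\,\vartheta\{a_i(u)-y\}\,\{z_1(v,i)+z_2(v,i)y\}.$$
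This function has the required properties when $R$ is large enough. ∎

#### S1.3 The two priors

Since $\gamma>\gamma_0$, we can fix $\kappa>0$ so small that $h=N^{-(1+4\kappa)/(2s+d)}$ satisfies
$$Nh^d\ge N^\kappa,\qquad N^{-\gamma}\le N^{-\kappa}h^{(1+\alpha)s}.$$
Take an integer $\nu_0\ge2/\kappa$ and apply the two lemmas with $\nu=2\nu_0^2$. Put $\epsilon=c_*h^s$, where $c_*\le1$ is a small constant. Then $Nh^d\epsilon^2\le N^{-4\kappa}$ and $\epsilon\le N^{-2\kappa}$. Throughout, $N$ is large.

For a profile $F$ and $\theta\in\{0,N^{-\gamma}\}$, let
$$\beta_1(t)=\epsilon\,a_F(t/h),\qquad\beta_p\equiv\theta,$$
and let the other coefficients be zero. Derivatives of $\beta_1$ of order $j$ are $O(\epsilon h^{-j})$, so (A4) holds for small $c_*$.

We next define the response laws. Fix a smooth, compactly supported density $f_*$ with $\int\psi f_*=0$. On $[-1,1]$ it is a positive constant for quantiles and zero for expectiles. Choose it together with a smooth function $\varphi$, supported in $\{|y|>1\}$, such that
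$$|\varphi|\le Cf_*,\qquad\int\varphi=0,\qquad\int\psi(y-e)\varphi(y)\,dy=1\quad(|e|\le1).$$
For quantiles, take $\varphi$ to be a bump of mass one on the right minus such a bump on the left. For expectiles, take $\varphi$ supported on the right, with $\int\varphi=0$ and $\tau\int y\varphi(y)\,dy=1$.

Let $G_t(e)=\varsigma\epsilon^{1+\alpha}\Gamma(t/h,e/\epsilon)$, where $\varsigma>0$ is a small constant. For quantiles, set
$$f_{0,t}=f_0=f_*,\qquad f_{1,t}=f_0+G_t'.$$
For expectiles, set
$$f_{0,t}=f_0=\Big(1-\frac{\epsilon^\alpha}2\Big)f_*+\frac{\epsilon^{\alpha-1}}{4R}\mathrm I_{[-R\epsilon,R\epsilon]},\qquad f_{1,t}=f_0-\frac{G_t''}{2\tau-1}.$$
The function $G_t$ is supported in $[-R\epsilon,R\epsilon]$, with $|G_t'|\le C\varsigma\epsilon^\alpha$ and $|G_t''|\le C\varsigma\epsilon^{\alpha-1}$. Hence these are densities when $\varsigma$ is small.

Since $f_0$ is constant on $[-R\epsilon,R\epsilon]$, integration by parts gives, in both cases,
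$$\int\psi(y-e)f_{k,t}(y)\,dy=-\mathsf P(e)-kG_t(e),\qquad|e|\le R\epsilon,\quad k=0,1.$$
Here $\mathsf P(e)=c_0+c_1e+c_2e^2$, with $c_0=O(\epsilon)$, $c_1=O(1)$ and $c_2=O(\epsilon^{\alpha-1})$.

Given covariates with $x_p=k$, let $y(t)$ have the density $f_{k,t}+U_k(t)\varphi$, where
$$U_k(t)=\mathsf P\{\beta_1(t)+k\theta\}+kG_t\{\beta_1(t)+\theta\}=O(\epsilon).$$
The expected score vanishes at $\beta_1(t)+k\theta$, which gives (A2).

The bounds on $G_t'$ and $G_t''$ show that $G_t'$ has $\alpha$-Hölder constant $O(\varsigma)$. In the expectile case, the uniform component contributes at most $\epsilon^\alpha\min(1,|u-u'|/\epsilon)\le|u-u'|^\alpha$ to an increment of the distribution function. So (A3) holds, with a constant depending only on $\tau$, once $\varsigma$ is small.

To obtain processes, partition $\mathcal T$ into very small cubes. Give each subject independent uniform variables, one per cube, and apply the quantile transform of the law just defined. The partition can be so fine that two sampling points share a cube with probability at most $1/N$. Up to this error in total variation, the responses are independent given the sampling points and covariates. We treat them as such.

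Now write $a=a_F(t/h)$. Since $\theta/\epsilon\to0$, Lemma S2 gives
$$U_k(t)=\mathsf P(\epsilon a)+k\varsigma\epsilon^{1+\alpha}\sum_v\chi(t/h-v)\{Z_1(v)+Z_2(v)a\},\qquad a=\sum_v\phi(t/h-v)Z_0(v).\tag{S3}$$
In this formula $(Z_0,Z_1,Z_2)$ are the coordinates of $Z=Z_F^{z^\theta}$, and the table $z^\theta$ is
$$z_0^\theta=z_0,\qquad z_1^\theta=z_1+\frac{\theta z_2}\epsilon+\frac{c_1\theta+c_2\theta^2}{\varsigma\epsilon^{1+\alpha}},\qquad z_2^\theta=z_2+\frac{2c_2\theta}{\varsigma\epsilon^\alpha}.$$
Thus the law of the data depends on $(F,\theta)$ only through the field $Z$.

For $\theta=0$ the table is $z$. For $\theta=N^{-\gamma}$ it differs from $z$ by $O(\theta/\epsilon^{1+\alpha})=O(N^{-\kappa})$. Use the two random profiles of Lemma S1 as the priors under the two hypotheses. The moments of $Z$ up to degree $\nu$ then differ by $O(N^{-\kappa\nu})$.

#### S1.4 Comparison of the mixtures

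Relative to the densities $f_{k,t}$, the likelihood is $\prod(1+U\xi)$. The product runs over the $N$ observations, and $\xi=\varphi(y)/f_0(y)$, with $0/0=0$. The variable $\xi$ is bounded. Under every model above, its conditional mean is $O(\epsilon)$.

Replace each $\log(1+U\xi)$ by its Taylor polynomial of order $\nu_0$. The total error is $O(N\epsilon^{\nu_0+1})=o(1)$, uniformly in $Z$. Group the observations by the lattice cubes $Q$ of side $h$, and write the result as $\mathsf S(Z)=\sum_QX_Q(Z)$. By (S3), $X_Q$ is a polynomial of degree at most $2\nu_0$ in the values of $Z$ at the vertices of $Q/h$. It is the same polynomial under both hypotheses.

By Chernoff's bound, with probability tending to one every cube contains at most $2Nh^d$ observations. Given the design, each coefficient of $X_Q$ is a sum of independent terms of size $O(\epsilon)$ and mean $O(\epsilon^2)$. Hoeffding's inequality shows that it exceeds $N^{-\kappa}$ in absolute value with probability at most $2\exp(-cN^{2\kappa})$. There are $O(N)$ coefficients. Hence the event $\mathcal E$ that all of them are at most $N^{-\kappa}$ has probability tending to one under both mixtures.

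Fix data in $\mathcal E$, and regard $\mathsf S$ as a random variable under either prior. We use Theorem 9.1.7 of Féray, Méliot and Nikeghbali (2016). It states that a sum of $T$ variables bounded by $A$, with a dependency graph of maximal degree $\Delta$, has $j$th cumulant at most
$$2^{j-1}j^{j-2}T(\Delta+1)^{j-1}A^j$$
in absolute value. A dependency graph is one in which disjoint families of variables with no edge between them are independent.

Here $T=O(N)$ and $A=O(N^{-\kappa})$, and $\Delta=O(1)$ by $D$-dependence. So $|\operatorname{cum}_j(\mathsf S)|/j!\le N(CN^{-\kappa})^j$. The cumulant series has radius of convergence greater than one, and analytic continuation gives
$$\log Ee^{\mathsf S}=\sum_{j\le\nu_0}\frac{\operatorname{cum}_j(\mathsf S)}{j!}+O(N^{1-\kappa(\nu_0+1)}).$$
The remainder is $o(1)$.

The polynomial $\mathsf S$ has $O(N)$ terms with bounded coefficients. For $j\le\nu_0$, the degree of $\mathsf S^j$ is at most $\nu$. The $j$th moments of $\mathsf S$ under the two priors, and hence its $j$th cumulants, therefore differ by $O(N^{j-\kappa\nu})=o(1)$.

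The ratio of the two mixture likelihoods thus tends to one uniformly on $\mathcal E$. Their total variation distance tends to zero, which proves (i).

#### S1.5 Proof of part (ii)

Any estimator yields a test by choosing the nearer hypothesis. So (i) gives the term $N^{-2\gamma}$ for large $N$.

For the other terms, set the nuisance coefficients to zero and use standard normal errors, shifted to satisfy (A2). With errors constant in $t$, the hypotheses $\theta\equiv0$ and $\theta\equiv n^{-1/2}$ have bounded Kullback–Leibler divergence. This gives the term $n^{-1}$, which also covers bounded $N$ and the second term when $r=\infty$.

With errors independent across an arbitrarily fine partition, the experiment is no more informative than Gaussian regression on $N$ uniform points, up to an arbitrarily small error in total variation. The minimax squared $L_2$ risk of that problem over a $C^r$ ball is at least $cN^{-2r/(2r+d)}$ (Stone (1982)). Taking the largest of the three bounds completes the proof. ∎

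### S2. Proof of Theorem 2

We return to the notation of Section 2. Let $\mathbb P$ average over the observations of $n'$ subjects, and let $\xi(t,x,y)$ vanish for $t\notin S$. Conditioning on the curves and applying the Cauchy–Schwarz inequality gives
$$\operatorname{Var}(\mathbb P\xi)\le C\Big(\frac1{n'm}+\frac{|S|}{n'}\Big)\int_SE\,\xi\{t,x(t),y(t)\}^2dt.\tag{S4}$$
Put $e=\boldsymbol\beta-\tilde{\boldsymbol\beta}$, and let $e_Q=\sup_Q|e|$ for each coarse cube $Q$.

**Lemma S3.** *For any fixed $k$, if the pilot uses enough groups, then $Ee_Q^k\le C\epsilon^k$, where $\epsilon=h^s+n^{-1/2}$.*

*Proof.* Identify polynomials on $Q$ with their coefficient vectors. Let $b^*=\Pi_0\boldsymbol\beta$ on $Q$, so that $\sup_Q|b^*-\boldsymbol\beta|\le Ch^s$. For one group, define a subgradient $\hat S(b)$ of the normalized criterion by
$$\hat S(b)\cdot\omega=-h^{-d}\,\mathbb P\{\mathrm I_Q\,(x^T\omega)\,\psi(y-x^Tb)\},$$
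and let $\bar S=E\hat S$. By (S4), $E|\hat S(b)-\bar S(b)|^2\le C\epsilon^2$ when $|b-b^*|\le1$. By (A1)–(A3), for unit vectors $\omega$ and $C\epsilon\le u\le1$,
$$|\bar S(b^*+u\omega)|\le C_1u,\qquad\bar S(b^*+u\omega)\cdot\omega\ge c_1u.$$

Take a fixed finite $c_1/(4C_1)$-net of the unit sphere. With probability at least $1-C\epsilon^2/u^2$, we have $|\hat S-\bar S|\le c_1u/4$ at $b^*+u\omega'$ for every net point $\omega'$.

On this event, write a minimizer as $b^*+R\omega$ with $|\omega|=1$. Let $\omega'$ be the nearest net point, and put $b'=b^*+u\omega'$. Convexity gives $\hat S(b')\cdot(R\omega-u\omega')\le0$. Since $\hat S(b')\cdot\omega\ge c_1u/2$ and $|\hat S(b')|\le Cu$, it follows that $R\le Cu$.

Each minimizer therefore has error tail at most $C\epsilon^2/u^2$ for $u$ in any fixed bounded range. The median of $2\Lambda+1$ independent minimizers has tail at most $C(\epsilon/u)^{2\Lambda+2}$ in that range. Truncation makes the error bounded without increasing it. Integrating the tail, with $2\Lambda+2>k$, proves the lemma. ∎

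If $\alpha=0$ or $n\le h^{-2s}$, the theorem follows from Lemma S3. It is trivial for bounded $n$. Assume from now on that $\alpha>0$, $n>h^{-2s}$ and $n$ is large. Then $h^d/n\le C/N$, and $n$ is at least a fixed positive power of $N$.

By Lemma S3 and a union bound, the event
$$\mathcal G=\{\max_Qe_Q\le N^{\eta/4}h^s\}$$
has probability at least $1-C/N$. Its complement contributes $O(1/N)$ to the risk, because $\hat\theta$ is truncated. We condition on a pilot in $\mathcal G$ until Step 3.

Define
$$g=\pi E\{x\psi(\hat\varepsilon)\},\qquad A=\pi E\{xx^Tw_{t,x}(0)\},\qquad A_l=\pi E\{xx^TD_l(\hat\varepsilon)\},$$
all as functions of $t$. The eigenvalues of $A$ lie in $[B^{-3},B^4]$. By (A3) and the bound $0\le D_l\le1/\lambda_l$,
$$|g-Ae|\le C|e|^{1+\alpha},\qquad|A_l-A|\le C(|e|^\alpha+\lambda_l^\alpha),\qquad ED_l(\hat\varepsilon)^2\le B/\lambda_l.\tag{S5}$$

*Step 1: stability of the iteration.* The mean of $\hat{\mathcal A}_j$ is the operator $\mathcal Av=\sum_l\Delta_l(A_lv)$ on $V_L$. All these operators act separately on each coarse cube. Since $|e|$ and every $\lambda_l$ are at most $N^{-\eta}$, (S5) gives
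$$\|\mathcal A-\Pi_LA\|\le C(L+1)N^{-\alpha\eta}=o(1).$$
Consequently $\|I-\zeta\mathcal A\|\le1-c$.

Choose an orthonormal basis of $V_l$ whose elements are each supported on one cube of side $h_l$. The sum of their squares is at most $Ch_l^{-d}$. Applying (S4) to each element, and using $h_l^d/n\le C/N$, we get for fixed $v$
$$E\|(\hat{\mathcal A}_j-\mathcal A)v\|^2\le\sum_{l=0}^L\frac{CJ}{Nh_l^d\lambda_l}\|v\|^2=o(1)\|v\|^2.$$
Since the folds are independent,
$$(E\|v_j\|^2)^{1/2}\le(1-c/2)(E\|v_{j-1}\|^2)^{1/2}+\zeta\|k_t\|.$$
Thus $E\|v_j\|^2\le CH^{-d}$ for all $j$. Each $v_j$ is supported on the union $S$ of the coarse cubes that meet the support of $K_t$, and $|S|\le CH^d$.

Let $\bar v=Ev_J$. Before truncation, the error of $\hat\theta(t)$ is $R_1+R_2+R_3+R_4$, where
$$R_1=\langle K_t,\theta\rangle-\theta(t),\qquad R_2=\mathbb P_{J+1}\{(x^Tv_J)\psi(\hat\varepsilon)\}-\langle v_J,g\rangle,$$
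$$R_3=\langle v_J-\bar v,g\rangle,\qquad R_4=\langle\bar v,g\rangle-\langle K_t\mathbf e_p,e\rangle.$$
We have $|R_1|\le CH^r$, and $R_1=0$ if $r=\infty$. By (S4),
$$ER_2^2\le C\{(NH^d)^{-1}+n^{-1}\}.\tag{S6}$$

*Step 2: noise in the weights.* Put $g_j=(I-\zeta\mathcal A^*)^{J-j}\Pi_Lg$. The recursion gives the martingale representation
$$R_3=-\zeta\sum_{j=1}^J\langle(\hat{\mathcal A}_j-\mathcal A)v_{j-1},g_j\rangle.$$
The contraction holds on each coarse cube, so
$$\|\mathrm I_Qg_j\|^2\le\|\mathrm I_Qg\|^2\le Ch^de_Q^2\le CN^{\eta/2-1}.$$
Because $\Delta_lg_j\in V_l$, it follows that
$$\sup|\Delta_lg_j|^2\le Ch_l^{-d}N^{\eta/2-1}=CN^{-\eta/2}\lambda_l.$$
By (S5), the integrand $\sum_l(x^Tv_{j-1})(x^T\Delta_lg_j)D_l(\hat\varepsilon)$ has conditional second moment at most $C(L+1)^2N^{-\eta/2}|v_{j-1}|^2$ at each point. Then (S4) yields
$$ER_3^2\le CJ^2(L+1)^2N^{-\eta/2}\{(NH^d)^{-1}+n^{-1}\},$$
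which is of smaller order than (S6).

*Step 3: bias.* The recursion gives $\mathcal A\bar v=k_t-(I-\zeta\mathcal A)^Jk_t$. Hence
$$R_4=\Big\langle\bar v,\ g-\sum_lA_l\Delta_le\Big\rangle-\langle(I-\zeta\mathcal A)^Jk_t,e\rangle-\langle K_t\mathbf e_p,e-\Pi_Le\rangle.$$
The middle term is $O(N^{-1})$ by the choice of $J$.

Since $\tilde{\boldsymbol\beta}\in V_0$, we have $e-\Pi_le=\boldsymbol\beta-\Pi_l\boldsymbol\beta=O(h_l^s)$. The last term is therefore $O(h_L^s)$. Also $|\Delta_le|\le Ch_l^s$ for $l\ge1$, and $|\Delta_0e|\le Ce_Q$ on $Q$. Write
$$g-\sum_lA_l\Delta_le=(g-Ae)+A(e-\Pi_Le)+\sum_l(A-A_l)\Delta_le.$$
By (S5), on $Q$ this is bounded by
$$C\Big\{(e_Q+h^s)^{1+\alpha}+\lambda_0^\alpha e_Q+h_L^s+\sum_{l=1}^L\lambda_l^\alpha h_l^s\Big\}.$$

Condition (2.1) gives $\lambda_0\le N^{-\eta}h^s$ and $h_L^s\le N^{-\eta}h^{(1+\alpha)s}$ for large $N$. The sequence $\lambda_l^\alpha h_l^s$ is geometric, so it is largest at $l=0$ or $l=L$. The sum is thus at most $LN^{-\alpha\eta}h^{(1+\alpha)s}$, and the whole bound is at most $C(e_Q+h^s)^{1+\alpha}$. By the Cauchy–Schwarz inequality,
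$$R_4^2\le CH^{-d}\sum_{Q\subset S}h^d(e_Q+h^s)^{2+2\alpha}+Ch^{2(1+\alpha)s}+CN^{-2}.$$
Averaging over the pilot with Lemma S3 gives $E(R_4^2\,\mathrm I_{\mathcal G})\le CN^{-2\gamma_0}$. Adding the four bounds and inserting the value of $H$ proves the theorem. ∎

### S3. Proof of Theorem 3

At each grid point there are $n$ independent pairs. Repeat the proof of Lemma S3 with constant vectors in place of polynomials. There is no approximation error, and the empirical score has variance $O(1/n)$. This gives an estimator of $\theta$ at each grid point with mean squared error $O(1/n)$.

If $r=\infty$, one grid point suffices. Otherwise, use tensor Lagrange interpolation on $\lceil r\rceil^d$ neighbouring grid points. Its weights are bounded, and its approximation error is $O(m^{-r/d})$. If the grid has too few points for this, the bound is trivial. ∎

## References

Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *The Annals of Statistics* 39, 1012–1041.

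Cai, T. T. and M. Yuan (2011). Optimal estimation of the mean function based on discretely sampled functional data: Phase transition. *The Annals of Statistics* 39, 2330–2355.

Fan, J. and W. Zhang (1999). Statistical estimation in varying coefficient models. *The Annals of Statistics* 27, 1491–1518.

Féray, V., P.-L. Méliot, and A. Nikeghbali (2016). *Mod-φ Convergence: Normality Zones and Precise Deviations*. Springer.

He, X. and P. Shi (1996). Bivariate tensor-product B-splines in a partly linear model. *Journal of Multivariate Analysis* 58, 162–181.

Hou, Y. and Z. Li (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

Ibragimov, I. A., A. S. Nemirovskii, and R. Z. Khas'minskii (1987). Some problems on nonparametric estimation in Gaussian white noise. *Theory of Probability and Its Applications* 31, 391–406.

Kallus, N. and M. Oprescu (2023). Robust and agnostic learning of conditional distributional treatment effects. In *Proceedings of AISTATS 2023*.

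Kalogridis, I., S. Nagy, and M. Cavazzutti (2026). Robust multidimensional location estimation from discretely sampled functional data. arXiv:2611.36467.

Kennedy, E. H., S. Balakrishnan, J. M. Robins, and L. Wasserman (2024). Minimax rates for heterogeneous causal effect estimation. *The Annals of Statistics* 52, 793–816.

Koenker, R. and G. Bassett (1978). Regression quantiles. *Econometrica* 46, 33–50.

Lee, S. (2003). Efficient semiparametric estimation of a partially linear quantile regression model. *Econometric Theory* 19, 1–31.

Lepski, O., A. Nemirovski, and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113, 221–253.

Liu, Y., W. Tu, Y. Bao, B. Jiang, and L. Kong (preprint). Asymmetric estimation for varying-coefficient additive model with functional response in reproducing kernel Hilbert space. *Statistica Sinica*, doi:10.5705/ss.202022.0206.

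Newey, W. K. and J. L. Powell (1987). Asymmetric least squares estimation and testing. *Econometrica* 55, 819–847.

Newey, W. K. and J. M. Robins (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Robins, J., L. Li, E. Tchetgen Tchetgen, and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*, 335–421. IMS.

Robins, J., E. Tchetgen Tchetgen, L. Li, and A. van der Vaart (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3, 1305–1321.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *The Annals of Statistics* 10, 1040–1053.

Wang, H. J., Z. Zhu, and J. Zhou (2009). Quantile regression in partially linear varying coefficient models. *The Annals of Statistics* 37, 3841–3866.

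Zhang, Z., X. Wang, L. Kong, and H. Zhu (2022). High-dimensional spatial quantile function-on-scalar regression. *Journal of the American Statistical Association* 117, 1563–1578.
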